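# SOFT-EDGE PARAMETRIC CORRELATIONS OF THE GAUSSIAN AND LAGUERRE UNITARY ENSEMBLES WITHOUT POLYNOMIAL ASYMPTOTICS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Macêdo's formula for the parameter-dependent two-point function of the level density at the soft edge. It covers Dyson's Brownian motion in equilibrium for the Gaussian unitary ensemble and for the Laguerre unitary ensemble with fixed $\alpha>-1$, and gives locally uniform convergence at non-zero parameter separation. The large-$N$ calculation reduces to a Taylor expansion of the oscillator heat kernel. Positivity and the continuity theorem for moment generating functions then replace the asymptotics of orthogonal polynomials and all tail estimates.

---

Random matrix theory describes both the fluctuations of a complex spectrum and the motion of its levels when an external parameter is varied. In the bulk of the spectrum this motion has universal correlations [1], which can be computed from Dyson's Brownian motion model [2,3]. Macêdo [4] found their counterpart at the soft edge. For the Gaussian and Laguerre unitary ensembles (GUE and LUE), the rescaled two-point function of the level density tends to one and the same double integral of four Airy functions. Its two factors are the two branches of what is now called the extended Airy kernel [5,6].

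The derivation in ref. [4] inserts the Plancherel–Rotach asymptotics of the Hermite and Laguerre polynomials into sums over one-particle states. These asymptotics already contain a turning point or saddle point analysis (see ref. [7] for a recent elementary account of the Hermite case). Since the number of contributing states grows with $N$, a complete proof along these lines also needs bounds that are uniform in the degree. For the convergence of the extended Hermite kernel see ref. [8], and for the alternative method of steepest descent in a double contour integral see ref. [9]. Bornemann [10], following an idea of Borodin and Olshanski, avoided such asymptotics at equal times by taking the limit of a differential operator. This gives strong operator convergence, and he noted the lack of an equally short argument for the convergence of kernels or traces. Deleporte and Lambert [11] obtained convergence of the kernels for general potentials by semiclassical analysis.

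The work closest to ours is that of Dean, Le Doussal, Majumdar and Schehr [12]. They derived the Airy kernel by expanding the oscillator heat kernel inside a Bromwich integral, without estimating the remainder along the infinite contour. Our Eq. (13) is, for the GUE, their expansion. A rigorous contour analysis of Mehler's formula, for eigenspace projections, was given in ref. [13].

The purpose of this note is to show that the inversion integral can be dispensed with. The heat kernel is a linear combination of Laplace transforms of *positive* measures, so its limit at each fixed $t>0$ already determines the limit of the sum over occupied states. This is the classical Tauberian idea of spectral asymptotics [14], applied in a window around the Fermi energy. Laplace transforms in the level position, rather than in the energy, are familiar at the edge from refs. [15,16]. The proof treats the GUE and the fixed-$\alpha$ LUE together and has three steps: an exact formula at finite $N$, the limit of the heat kernel, and the positivity argument.

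We consider $N$ levels whose distribution evolves in the fictitious time $\tau=\delta u^2$ according to

$$
\gamma\frac{\partial P}{\partial\tau}=\sum_{i=1}^N\frac{\partial}{\partial x_i}\left(P\frac{\partial W}{\partial x_i}+\frac12\frac{\partial P}{\partial x_i}\right),
\tag{1a}
$$

with no flux of probability through the boundary. For the GUE, $x_i\in\mathbb R$ and

$$
W=c\sum_i x_i^2-\sum_{i<j}\ln|x_i-x_j|,
\tag{1b}
$$

while for the LUE, $x_i>0$ and

$$
W=\frac c2\sum_i x_i^2-\Bigl(\alpha+\frac12\Bigr)\sum_i\ln x_i-\sum_{i<j}\ln|x_i^2-x_j^2|.
\tag{1c}
$$

Here $c,\gamma>0$ may depend on $N$, and $\alpha>-1$ is fixed. The process starts from its equilibrium density, which is proportional to $e^{-2W}$. The two-point function $S$ is defined by

$$
\operatorname{Cov}\Bigl(\sum_i f(x_i(0)),\ \sum_j g(x_j(\delta u^2))\Bigr)=\iint f(x)\,g(y)\,S(x,y,\delta u)\,dx\,dy
\tag{2}
$$

for continuous $f,g$ of compact support. The position $x_0$ of the soft edge and its inverse width $\rho_0$ are

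$$
x_0=(N/c)^{1/2},\qquad \rho_0=2c^{1/2}N^{1/6}\qquad\text{(GUE)},
\tag{3a}
$$

$$
x_0=2(N/c)^{1/2},\qquad \rho_0=2^{2/3}c^{1/2}N^{1/6}\qquad\text{(LUE)}.
\tag{3b}
$$

We seek the limit of

$$
\hat S_N(X,Y;t)=\rho_0^{-2}\,S\Bigl(x_0+\frac X{\rho_0},\,x_0+\frac Y{\rho_0},\,\delta u\Bigr),\qquad t=\frac{\delta\hat u^2}{2},\qquad \delta\hat u=\frac{\rho_0\,\delta u}{\sqrt\gamma}.
\tag{4}
$$

For the proof we measure levels in units of $1/\rho_0$ and use $t$ as the time. This replaces $c$ by $c/\rho_0^2$. Observables then evolve under $e^{t\mathcal A}$, where $\mathcal A=\Delta-2\nabla W\cdot\nabla$, with the zero-flux condition, is self-adjoint with respect to the equilibrium density. Put $\omega=2c/\rho_0^2=(8N)^{-1/3}$ for the GUE and $\omega=c/\rho_0^2=(16N)^{-1/3}$ for the LUE. In both cases the edge lies at $a=\rho_0x_0=1/(2\omega^2)$. The constants $c$ and $\gamma$ have disappeared, and $N\to\infty$ means $\omega\to0$.

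The first step is the known free fermion formula [3,4], which we derive directly. Let $\phi_p$, $p\ge0$, be the orthonormal basis of Hermite or Laguerre functions,

$$
\phi_p(x)\propto e^{-\omega x^2/2}H_p(\sqrt\omega\,x),\qquad \varepsilon_p=\omega(2p+1)\qquad\text{(GUE)},
\tag{5a}
$$

$$
\phi_p(x)\propto x^{\alpha+1/2}e^{-\omega x^2/2}L_p^\alpha(\omega x^2),\qquad \varepsilon_p=\omega(4p+2\alpha+2)\qquad\text{(LUE)}.
\tag{5b}
$$

They satisfy $-\phi_p''+V\phi_p=\varepsilon_p\phi_p$, with $V=\omega^2x^2$ and $V=\omega^2x^2+(\alpha^2-\frac14)/x^2$ respectively. We count energies from the Fermi level,

$$
\lambda_p=\varepsilon_p-E_F,\qquad E_F=\frac{\varepsilon_{N-1}+\varepsilon_N}{2}=\begin{cases}1/(4\omega^2)&\text{(GUE)},\\[2pt] 1/(4\omega^2)+2\alpha\omega&\text{(LUE)},\end{cases}
\tag{6}
$$

so that $\lambda_p<0$ exactly when $p<N$.

Let $\Psi$ be the normalized Slater determinant of $\phi_0,\dots,\phi_{N-1}$. By Vandermonde's formula $\Psi^2$ is the equilibrium density, so $\nabla\Psi/\Psi=-\nabla W$. For $q<N\le p$, let $\Psi_{pq}$ be the same determinant with $\phi_q$ replaced by $\phi_p$. The ratios $R_{pq}=\Psi_{pq}/\Psi$ are symmetric polynomials (in the $x_i^2$ for the LUE). In equilibrium they are orthonormal and have mean zero. Both determinants are eigenfunctions of $-\Delta+\sum_iV(x_i)$, and therefore

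$$
\mathcal AR_{pq}=\frac{\Delta\Psi_{pq}-R_{pq}\,\Delta\Psi}{\Psi}=-(\lambda_p-\lambda_q)R_{pq}.
\tag{7}
$$

The boundary condition is met: the flux $\Psi^2\nabla R_{pq}$ vanishes at $x_i=x_j$ and decays rapidly at infinity, and for the LUE its normal component at $x_i=0$ is $O(x_i^{2\alpha+2})$.

Multiplying $\Psi$ by $\sum_if(x_i)$ is the same as replacing one orbital $\phi_q$ by $f\phi_q$ and summing over $q<N$. Expand $f\phi_q=\sum_pf_{pq}\phi_p$, where $f_{pq}=\int f\phi_p\phi_q$, and discard the determinants with a repeated orbital. This gives, in mean square,

$$
\sum_if(x_i)=\sum_{q<N}f_{qq}+\sum_{q<N\le p}f_{pq}R_{pq}.
\tag{8}
$$

By (7) and orthonormality, the covariance in (2) equals

$$
\sum_{q<N\le p}f_{pq}\,g_{pq}\,e^{-t(\lambda_p-\lambda_q)}.
\tag{9}
$$

For real $s$ and for $t>0$, introduce the sum over occupied states and the heat kernel,

$$
K_N(X,Y;s)=\sum_{p<N}e^{s\lambda_p}\phi_p(a+X)\phi_p(a+Y),
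\tag{10a}
$$

$$
U_N(X,Y;t)=\sum_{p\ge0}e^{-t\lambda_p}\phi_p(a+X)\phi_p(a+Y).
\tag{10b}
$$

The second series converges in $L^2(dX\,dY)$, so it may be integrated term by term. Hence (9) says that, for $t>0$,

$$
\hat S_N(X,Y;t)=K_N(X,Y;t)\,\bigl[U_N(X,Y;t)-K_N(X,Y;-t)\bigr].
\tag{11}
$$

The second step is the limit of $U_N$. The generating functions of Mehler and of Hille and Hardy [17] state that, pointwise for $t>0$,

$$
\sum_{p\ge0}e^{-t\varepsilon_p}\phi_p(x)\phi_p(y)=B\left(\frac{\omega}{2\pi\sinh2\omega t}\right)^{1/2}\exp\Bigl(-\frac\omega4\bigl[(x+y)^2\tanh\omega t+(x-y)^2\coth\omega t\bigr]\Bigr).
\tag{12}
$$

For the GUE, $B=1$. For the LUE, $B=\sqrt{2\pi\zeta}\,e^{-\zeta}I_\alpha(\zeta)$, where $\zeta=\omega xy/\sinh2\omega t$ and $I_\alpha$ is the modified Bessel function.

Set $x=a+X$ and $y=a+Y$, and let $\omega\to0$. Then $\zeta\to\infty$, and $B\to1$ because $I_\alpha(\zeta)\sim e^\zeta/\sqrt{2\pi\zeta}$ [17]. To obtain $U_N$ we multiply (12) by $e^{tE_F}$. Since $x+y=\omega^{-2}+X+Y$, the total exponent is

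$$
\frac{\omega t-\tanh\omega t}{4\omega^3}-\frac{\tanh\omega t}{2\omega}(X+Y)-\frac{\omega\coth\omega t}{4}(X-Y)^2-\frac{\omega\tanh\omega t}{4}(X+Y)^2,
$$

plus a term $2\alpha\omega t\to0$ for the LUE. From $\tanh w=w-w^3/3+O(w^5)$ we get, for both ensembles,

$$
U_N(X,Y;t)\longrightarrow U(X,Y;t)=\frac1{\sqrt{4\pi t}}\exp\Bigl(\frac{t^3}{12}-\frac{t(X+Y)}2-\frac{(X-Y)^2}{4t}\Bigr),
\tag{13}
$$

locally uniformly in $X,Y\in\mathbb R$ and $t>0$.

The Airy function enters through the known identity [16]

$$
U(X,Y;t)=\int_{-\infty}^\infty e^{-t\lambda}\,\mathrm{Ai}(X-\lambda)\,\mathrm{Ai}(Y-\lambda)\,d\lambda .
\tag{14}
$$

To verify it, take Airy's integral along the line $k=\kappa+it/2$:

$$
e^{-t\lambda/2}\mathrm{Ai}(X-\lambda)=\frac1{2\pi}\int_{-\infty}^\infty e^{-i\kappa\lambda}\,e^{ik^3/3+ikX}\,d\kappa .
$$

Since $|e^{ik^3/3}|^2=e^{t^3/12-t\kappa^2}$, Parseval's formula shows that the integral in (14) converges absolutely and equals

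$$
\frac1{2\pi}\,e^{t^3/12-t(X+Y)/2}\int_{-\infty}^\infty e^{-t\kappa^2+i\kappa(X-Y)}\,d\kappa=U(X,Y;t).
$$

The third step is to cut the sum (10b) at the Fermi level. We claim that

$$
K_N(X,Y;s)\longrightarrow K(X,Y;s)=\int_{-\infty}^0e^{s\lambda}\,\mathrm{Ai}(X-\lambda)\,\mathrm{Ai}(Y-\lambda)\,d\lambda,
\tag{15}
$$

locally uniformly in $(X,Y,s)\in\mathbb R^3$. It suffices to prove convergence along arbitrary sequences $(X_N,Y_N,s_N)\to(X,Y,s)$. We use the continuity theorem for moment generating functions [18]: if $\Lambda_N$ and $\Lambda$ are real random variables such that $\langle e^{\theta\Lambda_N}\rangle\to\langle e^{\theta\Lambda}\rangle$ for every $\theta$ in an open interval around $0$, all these averages being finite, then $\Lambda_N\to\Lambda$ in distribution.

Consider the positive measures on the energy axis

$$
m_N=\sum_{p\ge0}\bigl[\phi_p(a+X_N)+\phi_p(a+Y_N)\bigr]^2\,\delta_{\lambda_p},\qquad m=\bigl[\mathrm{Ai}(X-\lambda)+\mathrm{Ai}(Y-\lambda)\bigr]^2\,d\lambda .
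$$

Expanding the squares and using (13) and (14), we find for every $t>0$

$$
M_N(t)\equiv\int e^{-t\lambda}\,dm_N\longrightarrow M(t)\equiv\int e^{-t\lambda}\,dm\in(0,\infty).
$$

Fix $r>|s|$, and let $\Lambda_N$ and $\Lambda$ have the probability distributions $e^{-r\lambda}m_N/M_N(r)$ and $e^{-r\lambda}m/M(r)$. For $|\theta|<r$,

$$
\langle e^{\theta\Lambda_N}\rangle=\frac{M_N(r-\theta)}{M_N(r)}\longrightarrow\frac{M(r-\theta)}{M(r)}=\langle e^{\theta\Lambda}\rangle .
$$

Thus $\Lambda_N\to\Lambda$, and so $(r+s_N)\Lambda_N\to(r+s)\Lambda$, in distribution. Let $\chi(w)=e^w$ for $w<0$ and $\chi(w)=0$ otherwise. This function is bounded and is continuous except at $0$, while $(r+s)\Lambda$ has a density. As $r+s_N>0$ for large $N$, it follows that

$$
\int_{\lambda<0}e^{s_N\lambda}\,dm_N=M_N(r)\bigl\langle\chi\bigl((r+s_N)\Lambda_N\bigr)\bigr\rangle\longrightarrow M(r)\bigl\langle\chi\bigl((r+s)\Lambda\bigr)\bigr\rangle=\int_{\lambda<0}e^{s\lambda}\,dm .
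$$

The left-hand side is

$$
K_N(X_N,X_N;s_N)+2K_N(X_N,Y_N;s_N)+K_N(Y_N,Y_N;s_N),
$$

and the right-hand side is the same combination of values of $K$. The special case of two equal sequences gives the convergence of each diagonal term. Subtracting these terms proves (15).

We can now let $N\to\infty$ in (11). By (14) and (15), the bracket tends to the part $\lambda>0$ of the integral (14). Writing $\lambda=z$ there, and $\lambda=-z'$ in the first factor, we arrive at the main result.

**Theorem.** *For the equilibrium dynamics (1) of the GUE, and of the LUE with any fixed $\alpha>-1$, the rescaled two-point function (4) satisfies*

$$
\lim_{N\to\infty}\hat S_N=\int_0^\infty\!dz\int_0^\infty\!dz'\;\mathrm{Ai}(X-z)\,\mathrm{Ai}(Y-z)\,\mathrm{Ai}(X+z')\,\mathrm{Ai}(Y+z')\,\exp\Bigl(-\frac{\delta\hat u^2}2(z+z')\Bigr),
\tag{16}
$$

*uniformly on compact subsets of $\{(X,Y,\delta\hat u)\in\mathbb R^3:\delta\hat u\ne0\}$.*

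This is Eq. (8b) of ref. [4]. Because the convergence is locally uniform, it also gives Eq. (8a) of that paper, where $c\to0$ in such a way that $\rho_0$ has a finite positive limit.

The case $\delta u=0$ needs no further limit. At $t=0$, completeness gives $\sum_{p\ge0}f_{pq}g_{pq}=\int fg\,\phi_q^2$, so that (9) and (15) yield, in the sense of distributions,

$$
\hat S_N(X,Y;0)=\delta(X-Y)K_N(X,X;0)-K_N(X,Y;0)^2\longrightarrow\delta(X-Y)K(X,X;0)-K(X,Y;0)^2 .
\tag{17}
$$

Here $K(X,Y;0)=[\mathrm{Ai}(X)\mathrm{Ai}'(Y)-\mathrm{Ai}'(X)\mathrm{Ai}(Y)]/(X-Y)$ is the Airy kernel, as one sees by differentiating the Wronskian of $\mathrm{Ai}(X+z)$ and $\mathrm{Ai}(Y+z)$ with respect to $z$.

By (8), $K_N(X,X;0)$ is the rescaled mean density of levels, and positivity bounds it as well. For $X\ge X_0$ and large $N$, Eqs. (10) and (12) give $K_N(X,X;0)\le U_N(X,X;1)\le Ce^{-X/2}$, with $C$ independent of $N$ and $X$. By dominated convergence, the mean number of levels above $X_0$ tends to $\int_{X_0}^\infty K(X,X;0)\,dX$. For the soft edges considered here, this is the convergence of traces for which a short argument was sought in ref. [10].

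The Gaussian law of level gradients found in ref. [4] also follows. As in that paper, we take their density to be $F(v)=\lim_{\delta u\downarrow0}\delta u\,S(x,x+v\,\delta u,\delta u)/\rho(x)$, where $\rho$ is the mean level density and the edge limit is taken first. In scaled variables $Y=X+\sqrt\gamma\,v\,\delta\hat u$. The function $K$ is continuous and $K(X,X;0)>0$, so only the heat kernel in the bracket of (11) contributes. Equation (13) then gives

$$
F(v)=\lim_{\delta\hat u\downarrow0}\sqrt\gamma\,\delta\hat u\;U\bigl(X,Y;\delta\hat u^2/2\bigr)=\Bigl(\frac\gamma{2\pi}\Bigr)^{1/2}e^{-\gamma v^2/2}.
\tag{18}
$$

In particular $\delta\hat u^2=\rho_0^2\langle v^2\rangle\,\delta u^2$, so the parameter in (4) is scaled by the mean square gradient.

To summarize, the soft-edge two-point function of the GUE and of the fixed-$\alpha$ LUE follows from an exact generating function and the continuity theorem. The only asymptotic formulas used are the Taylor expansion of $\tanh$ and, for the LUE, the leading term of $I_\alpha$ at large real argument. No individual eigenfunction is approximated, and no tail of a sum or contour is estimated. The proof also shows why the two ensembles agree: at equal $\omega$, their heat kernels differ only by the factor $Be^{2\alpha\omega t}$, which tends to one.
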